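# A Five-Thirds Law for Sure Screening of Gaussian Predictors with Response-Dependent Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations are needed to screen $d$ predictors whose missingness depends on the response. The setting is an ultra-high dimensional Gaussian linear model with unknown means and variances and a fixed number of active predictors of fixed strength. All predictors share an unknown missingness mechanism, and a fraction $q\to0$ of the cells is observed. For independent predictors, the best marginal method needs order $q^{-3}\log d$ observations under the worst mechanism. If at least two predictors are active, the best method overall needs order $q^{-5/3}\log d$. We find both constants exactly, and the least favorable mechanism in the second case is an Epanechnikov kernel. The exponent $5/3$ extends to well-conditioned predictors with a known correlation matrix, provided that conditioning on the response changes some correlation by a fixed amount. The designs in which no correlation changes are characterized by a Gaussian random power series. The worst-case exponent returns to 3, for all methods, if we admit these designs, an unknown correlation matrix, or predictor-specific mechanisms.

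**Keywords** least favorable mechanism · minimax lower bound · missing at random · partial correlation · ultrahigh dimensionality

## 1 Introduction

Gene expression and association studies record many thousands of predictors on a modest number of subjects, and seldom all of them on every subject. The usual first step of an analysis is Sure Independence Screening [5], which keeps the predictors most correlated with the response. Versions for missing responses are given in [8] and [18].

For missing predictors, Zambom and Matthews [19] propose ranking by the maximum likelihood correlation of [2], a method they call ML-SIS. They also propose a two-stage method that borrows information from correlated predictors. In their simulations each cell is observed with a probability that depends on the response, through a function common to all predictors. Their error bound involves the mechanism only through the number of complete pairs. It therefore suggests that observing a fraction $q$ of the cells multiplies the required sample size by $1/q$.

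Sharp thresholds for support recovery from complete data are known [7,14,16], and [1] gives bounds for features missing completely at random (MCAR). Recent minimax theory covers estimation under contaminated versions of MCAR [9,17] and linear and logistic regression with missing covariates [13,15]. We know of no earlier result giving the worst-case cost of response-dependent missingness for screening.

In this paper we find that cost for Gaussian data and a fixed number of active predictors. For marginal methods it is $q^{-3}$. With independent predictors, at least two of them active, and a shared mechanism, it can be lowered to $q^{-5/3}$ and no further. The gain comes from the fact that selecting subjects on the response makes independent active predictors correlated. This effect is classical [3,10], and case-only designs use a related one to detect interactions [12]. Our contribution is the exact trade-off that it creates. A mechanism can hide the regression of a predictor on the response only by concentrating the observed cells in few rows, and doing so exposes the correlations between predictors.

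Section 2 states the results, first for independent and then for correlated predictors. Section 3 evaluates the thresholds in an example, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Sure Screening when Missingness Depends on the Response

Consider $n$ independent rows from the model
$$Y=\beta_0+\sum_{j=1}^d\beta_jX_j+\epsilon,\qquad \mathcal A=\{j:\beta_j\ne0\},$$
with $\epsilon$ independent of $\mathbf X=(X_1,\dots,X_d)$. In each row we see $Y$, a random set $O\subseteq\{1,\dots,d\}$, and the predictors indexed by $O$. Let $\Gamma$ be the correlation matrix of $\mathbf X$, and put $\rho_j=\operatorname{Corr}(X_j,Y)$ and $z_j=(1-\rho_j^2)^{1/2}$. Limits are taken as $n\to\infty$, and any quantity not said to be fixed may depend on $n$. We use the following conditions.

**(C1)** $(Y,\mathbf X)$ is Gaussian, and its correlation matrix has eigenvalues in $[1/K,K]$ for a fixed $K$. The means lie in $[-n,n]$ and the standard deviations in $[1/n,n]$. They are otherwise unknown.

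**(C2)** $|\mathcal A|=s\ge1$ is fixed, and $|\rho_j|\ge\rho>0$ for $j\in\mathcal A$.

**(C3)** Each row has an observation probability $\omega\in[0,1]$, conditionally independent of $\mathbf X$ given $Y$, with $E\omega=q$. Given $(Y,\mathbf X,\omega)$, the predictors are observed independently, each with probability $\omega$.

**(C4)** $\log d=O(n)$, and both $\log d$ and $nq$ are at least $(\log n)^3$.

Under C3 the data are missing at random (MAR). The condition covers $\omega=p(Y)$ for an arbitrary function $p$, and also the loss of all predictors in a row. In formulas we take $Y$ to be standardized, with density $\varphi$.

A procedure $\hat{\mathcal A}$ *succeeds* if $\mathcal A\subseteq\hat{\mathcal A}$ and $|\hat{\mathcal A}|\le n$. It is *marginal* if it scores each predictor by the same function of the responses and of that predictor's incomplete column, and returns the highest-scoring predictors, with ties broken at random. ML-SIS and screening on complete pairs are both marginal.

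### 2.1 The information in the observed cells

In this subsection and the next, $\Gamma=I$. We assume $s\rho^2\le(1-1/K)^2$, since otherwise no such model satisfies C1 and C2. Define
$$u=\frac{\rho^2}{1-\rho^2},\qquad v=\operatorname{Var}(Y\mid j\in O),\qquad \psi(k)=k\log(1-\rho^2)-\log(1-k\rho^2).$$
For $1\le\ell\le s$, let $N_\ell$ be Binomial$(\ell,\omega)$ given $\omega$, and put
$$I_\ell=\frac q2\log(1+uv)+\frac1{2\ell}E\psi(N_\ell).\tag{1}$$
The first term is the information in the regression of one predictor on $Y$. The second is the information, per predictor, in the correlations among $\ell$ active predictors given $Y$. It vanishes for $\ell=1$.

For a set $S$ of predictors, let $\Theta_S$ be the family of laws of $(Y,X_S)$ that satisfy C1 and have independent predictors. Define
$$\Lambda(S)=\max_{\theta\in\Theta_S}\sum_{i=1}^n\log f_\theta(X_{i,S\cap O_i}\mid Y_i)-\sum_{j\in S}\hat L_j,\qquad\Lambda(\emptyset)=0,$$
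where $\hat L_j$ is the maximized univariate normal log-likelihood of the observed values of $X_j$. Predictors observed fewer than twice are discarded. Accept a set $S$ of size $\ell$ if
$$\Lambda(S)-\Lambda(T)\ge|S\setminus T|\,\{\log d+(\log n)^2\}\quad\text{for every }T\subsetneq S,\tag{2}$$
and let $\hat{\mathcal A}_\ell$ be the union of the accepted sets. This procedure needs neither the mechanism nor $\rho$, and $\hat{\mathcal A}_1$ is marginal.

**Theorem 2.1** *Assume C1–C4 and $\Gamma=I$, and fix $\eta\in(0,1)$.*

*(a) If $1\le\ell\le s$ and $nI_\ell\ge(1+\eta)\log d$, then $P(\hat{\mathcal A}_\ell=\mathcal A)\to1$, uniformly over such models and mechanisms.*

*(b) If $nI_s\le(1-\eta)\log d$, then for every procedure, even one that knows the mechanism, the infimum over models of the probability of success tends to zero.*

*(c) If $nI_1\le(1-\eta)\log d$, the conclusion of (b) holds for every marginal procedure.*

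The proof follows the information density method of [16], adapted to unknown means, variances and coefficients. For complete data, $I_s=-\log(1-s\rho^2)/(2s)$, which agrees with the thresholds in [7,14]. For MCAR cells, $\omega\equiv q$, we have $I_s/I_1\to1$ as $q\to0$, so marginal screening loses nothing in the limit.

### 2.2 The least favorable mechanism

Our main result gives the worst case of (1) when only the observed fraction is specified. Write $h=\psi(2)=-\log(1-u^2)$.

**Theorem 2.2** *Assume C1–C4 and $\Gamma=I$, and let $q\to0$ and $q/\rho\to0$. Taking infima over all mechanisms that satisfy C3,*
$$\inf I_1\sim\frac{\pi u}{12}\,q^3,\qquad\quad \inf I_\ell\sim\frac3{20}\left\{9\pi uh^2(\ell-1)^2\right\}^{1/3}q^{5/3}\quad(2\le\ell\le s).$$
*The first infimum is attained asymptotically when $\omega$ is the indicator that $Y$ lies in a centered interval. The second is attained asymptotically by*
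$$\omega\propto\left(1-\frac{Y^2}{w^2}\right)_+,\qquad w=\left\{\frac{3\sqrt{2\pi}\,(\ell-1)hq}{4u}\right\}^{1/3}.\tag{3}$$
*Consequently, for $s\ge2$, the sharp sample size thresholds for success uniformly over models and mechanisms are*
$$n_{\rm marginal}=\frac{12\log d}{\pi u\,q^{3}},\qquad\quad n_{\rm optimal}=\frac{20\log d}{3\{9\pi uh^2(s-1)^2\}^{1/3}\,q^{5/3}}.$$

To see where the exponent comes from, fix $\rho$ and spread the observed cells evenly over a window of responses of width $w$. Then $\omega$ is of order $q/w$ inside the window. The slope on $Y$ carries information of order $qw^2$, while two given predictors are observed together with probability of order $q^2/w$. Against a marginal method the worst window is the narrowest, $w\asymp q$. Against all methods it balances the two terms, which gives $w\asymp q^{1/3}$.

The two-stage method of [19] is designed to avoid auxiliary predictors when the predictors are independent. Theorem 2.2 shows that such predictors can nevertheless be the main source of information. One auxiliary predictor ($\ell=2$) already gives the optimal exponent, and using $\ell-1$ of them improves the constant by the factor $(\ell-1)^{2/3}$.

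*Remark 1* No guarantee like Theorem 22 of [19] can hold uniformly over MAR mechanisms. For fixed $\rho$, that bound would imply that ML-SIS succeeds whenever $\log d=o\{(nq)^{1/3}\}$. Take $q=n^{-2/5}$ and $\log d=n^{1/10}$. This condition holds, but $nq^3\to0$, so every marginal procedure fails in the worst case. The procedure $\hat{\mathcal A}_2$ succeeds, because $nq^{5/3}=n^{1/3}$. The proof in [19] treats the complete pairs as a sample from the law of $(X_j,Y)$, which is valid under MCAR.

### 2.3 Correlated predictors

Now let $\Gamma$ be arbitrary and let $\rho$ be fixed. Denote by $\Gamma^Y$ the correlation matrix of $\mathbf X$ given $Y$. Since $\Gamma^Y_{jk}=(\Gamma_{jk}-\rho_j\rho_k)/(z_jz_k)$, we have
$$z_jz_k(\Gamma^Y_{jk}-\Gamma_{jk})=\Gamma_{jk}(1-z_jz_k)-\rho_j\rho_k.\tag{4}$$
We require only that one correlation, anywhere in the matrix, be changed by conditioning.

**(C5)** $\max_{j,k}|\Gamma^Y_{jk}-\Gamma_{jk}|\ge\delta$ for a fixed $\delta>0$.

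Put $\tau=\frac14\min\{\delta,\rho\sqrt{\delta/(2K)}\}$, and suppose that a reference matrix $\tilde\Gamma$ is available with $\max_{j,k}|\tilde\Gamma_{jk}-\Gamma_{jk}|\le\tau/4$. Let $\hat\rho_j$ be the maximum likelihood correlation of [2,19], and let $n_{jk}$ be the number of rows in which $X_j$ and $X_k$ are both observed. For a constant $M$, proceed as follows.

1. If $\min_{j\ne k}n_{jk}<M\log d$, return the ML-SIS set $\{j:|\hat\rho_j|\ge\rho/2\}$.
2. Otherwise compute each sample partial correlation $\hat\Gamma^Y_{jk}$ from its $n_{jk}$ rows, and let $\mathcal B=\{j:|\hat\Gamma^Y_{jk}-\tilde\Gamma_{jk}|>\tau\text{ for some }k\ne j\}$.
3. Return $\mathcal B\cup\{j:|\tilde\Gamma_{jk}|>\tau\text{ for some }k\in\mathcal B\}$.

The cost is $O(nd^2)$. For comparison we also consider a weaker form of C3, which gives each predictor its own mechanism.

**(C3′)** $O$ is conditionally independent of $\mathbf X$ given $Y$, and $P(j\in O)=q$ for all $j$.

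**Theorem 2.3** *Assume C1, C2 and C4 with $\rho$ fixed. There are constants $M$ and $C$, depending only on $K$, $\rho$ and, in (b), $\delta$, such that each of the following sets contains $\mathcal A$ and has at most $C$ elements, with probability tending to one uniformly:*

*(a) the ML-SIS set, if C3′ holds and $nq^3\ge C\log d$;*

*(b) the set returned by steps 1–3, if C3 and C5 hold and $nq^{5/3}\ge C\log d$.*

The next theorem gives the corresponding lower bounds.

**Theorem 2.4** *Assume C4 and $q\le1/(2s)$. Take any family of at least $\sqrt d$ correlation matrices for $(Y,\mathbf X)$ that satisfy C1 and C2 and have pairwise disjoint active sets. In each case below one can choose the means, the variances and a mechanism so that every procedure has, for some member of the family,*
$$P(\text{success})\le\frac{C\,nq^{\alpha}}{\log d}+o(1),\qquad C=C(K,s).$$

*(a) If the members share the same $\Gamma$, this holds with $\alpha=5/3$ and a mechanism satisfying C3.*

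*(b) If they share the same $\Gamma^Y$, it holds with $\alpha=3$ and a mechanism satisfying C3.*

*(c) If they all have $\Gamma=I$, it holds with $\alpha=3$ and a mechanism satisfying C3′.*

Thus ML-SIS has the optimal worst-case order when mechanisms may differ between predictors. The same is true when $\Gamma$ is unknown. To see this, apply (b) to the models $X_j=aY1\{j\in\mathcal A\}+W_j$, where $Y$ and the $W_j$ are independent standard normal. All of these have $\Gamma^Y=I$.

It remains to identify the designs in which knowing $\Gamma$ is of no help. Let $F(z)=\sum_{k\ge0}\zeta_kz^k$, with independent standard normal coefficients $\zeta_k$.

**Proposition 2.5** *Under C1, $\Gamma^Y=\Gamma$ if and only if the inactive predictors are independent of $(Y,X_{\mathcal A})$ and, after an affine change of each variable,*
$$\big(Y,(X_j)_{j\in\mathcal A}\big)\overset d=\big(F(0),(F(z_j))_{j\in\mathcal A}\big)$$
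*for distinct points $z_j\in(0,1)$.*

The sufficiency is the simplest case of a known invariance of $F$ under conditioning [11]. The proposition includes the case of independent predictors with only one of them active, which explains the requirement $s\ge2$ in Theorem 2.2.

These results give a complete dichotomy for repeated blocks. Let $\Gamma$ be known and block diagonal with copies of one fixed block, and place a fixed coefficient pattern satisfying C2 in an unknown block. Under C3, the worst-case sample size has order $q^{-3}\log d$ if the pattern has the form in Proposition 2.5. It has order $q^{-5/3}\log d$ for every other pattern.

*Remark 2* For the autoregressive designs $\Gamma_{jk}=r^{|j-k|}$ used in [19], with $0<r<1$ fixed, C5 follows from C1 and C2, even for $s=1$. Suppose that (4) vanishes on three consecutive predictors, one of them active. Then all three $\rho_j$ are nonzero, and writing $z_j=\tanh t_j$ gives $\Gamma_{jk}=\operatorname{sech}(t_j-t_k)$. Two adjacent correlations equal to $r$ force the outer one to be $1$ or $r^2/(2-r^2)$, and neither equals $r^2$. Compactness of the range of the three $\rho_j$ now gives $\delta=\delta(K,\rho,r)>0$.

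## 3 Numerical Illustration

Table 1 evaluates (1) for independent predictors with $s=4$ and $\rho^2=0.2$. The entries are the thresholds of Theorem 2.1 and are not simulation results. Under the central mechanism, the predictors are observed exactly when $Y$ lies in the central interval of probability $q$.

| Mechanism | $q$ | Best marginal, $1/I_1$ | Optimal, $1/I_4$ |
|---|---|---|---|
| Complete data | 1 | 9.0 | 5.0 |
| MCAR cells | 0.5 | 17.9 | 13.9 |
| Central | 0.5 | 114 | 18.7 |
| MCAR cells | 0.1 | 89.6 | 85.7 |
| Central | 0.1 | 15,200 | 111 |

**Table 1** Critical values of $n/\log d$.

For each $q<1$, the two mechanisms give the same expected number of complete pairs. Under the central mechanism, marginal screening needs about six times the optimal sample size when half of the cells are observed, and over a hundred times when a tenth are observed.

## 4 Discussion

The number of complete pairs does not determine the difficulty of screening when missingness depends on the response. The spread of the response among those pairs also matters, and so does the frequency with which predictors are observed together. Under a shared mechanism these two quantities cannot both be small, and this produces the exponent $5/3$.

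The results are asymptotic, and they assume Gaussian data and a fixed number of active predictors. Exact constants are obtained only for independent predictors. The lower bounds also rely on the variances being unknown, since otherwise the reduced spread of an observed predictor would itself be informative. Finally, our procedure attains the optimal constant by examining about $d^s$ sets. We do not know whether that constant can be reached at the cost of examining pairs.

## 5 Appendix

Below, $C$ denotes a constant that depends only on the fixed parameters and may change between occurrences. The arguments apply to arbitrary sequences of models and mechanisms, which gives the stated uniformity.

### Proof of Theorem 2.1

*Step 1: the mean log-likelihood ratio.* The quantities in Steps 1 and 2 are unchanged by affine transformations of the variables, so there we take all variables to be standardized.

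For $j\in\mathcal A$, let $g_j$ be the normal density with the mean and variance of $X_j$ given $j\in O$. That variance is $z_j^2+\rho_j^2v$. For $T\subseteq\mathcal A$, put
$$\xi_T=\log f(X_{T\cap O}\mid Y)-\sum_{j\in T\cap O}\log g_j(X_j),$$
where $f$ is the true conditional density. Given $(Y,O)$, the covariance matrix of $X_{T\cap O}$ has determinant $1-\sum_{j\in T\cap O}\rho_j^2$. The formula for Gaussian entropy therefore gives
$$D(T):=E\xi_T=\frac q2\sum_{j\in T}\log\Big(1+\frac{\rho_j^2v}{z_j^2}\Big)+\frac12E\Big[\sum_{j\in T\cap O}\log(1-\rho_j^2)-\log\Big(1-\sum_{j\in T\cap O}\rho_j^2\Big)\Big].$$
If all $|\rho_j|=\rho$ and $|T|=\ell$, then $D(T)=\ell I_\ell$.

The bracket equals $\sum_{k\ge2}k^{-1}\sum\rho_{j_1}^2\cdots\rho_{j_k}^2$, where the inner sum is over non-constant sequences in $T\cap O$. Let $T\subsetneq S\subseteq\mathcal A$ with $|S|=\ell$. The difference $D(S)-D(T)$ contains the contributions of all sequences in $S$ with $j_1\in S\setminus T$. Replacing each $\rho_j^2$ by $\rho^2$ cannot increase any term. By symmetry, these sequences then make up the fraction $|S\setminus T|/\ell$ of the total for $S$. Hence
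$$\kappa:=D(S)-D(T)\ge|S\setminus T|\,I_\ell.\tag{5}$$

*Step 2: concentration.* Since $q\ge1/n$, splitting at $Y^2=4\log n$ gives
$$E(Y^4\mid j\in O)\le C(\log n)^2.$$
Thus $g_j$ has squared mean at most $C\log n$ and variance in $[1/K,C\log n]$. It follows that $\xi=\xi_S-\xi_T$ satisfies
$$|\xi|\le C\Big(\log n+Y^2+\sum_{j\in\mathcal A}X_j^2\Big).$$
In particular $E(\xi^2;|\xi|>C\log n)\le1/n$ for a large enough $C$.

The variable $\xi$ is a log-likelihood ratio against the law in which the $X_j$, $j\in S\setminus T$, are drawn independently from $g_j$. So $Ee^{-\xi}=1$. For all real $y$,
$$y^2\le(2+|y|)(e^{-y}-1+y).$$
This follows from Taylor's theorem for $y\le0$, and reduces to $(2+y)e^{-y}\ge2-y$ for $y\ge0$. Therefore $E\xi^2\le C\kappa\log n+1/n$. Chebyshev's inequality and C4 yield
$$\sum_{i=1}^n(\xi_{S,i}-\xi_{T,i})=n\kappa+o_P(n\kappa+\log d).\tag{6}$$

Next, standardize the $n_j$ observed values of an active $X_j$ by the mean and variance of $g_j$. Let $\bar x$ and $\hat\sigma^2$ be their sample mean and variance. Given $n_j$, the values are independent with fourth moment at most $C(\log n)^2$. Also $n_j/(\log n)^2\to\infty$ in probability. Consequently
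$$\hat L_j-\sum_{i:\,j\in O_i}\log g_j(X_{ij})=\frac{n_j}2\big(\bar x^2+\hat\sigma^2-1-\log\hat\sigma^2\big)=O_P\{(\log n)^2\}.\tag{7}$$

*Step 3: part (a).* Let $\Lambda^*(S)$ be $\Lambda(S)$ with the true parameter in place of the maximizing $\theta$. By C1 and C4, all data values are at most $n^2$ in absolute value with probability tending to one. On this event the log-likelihood is $n^C$-Lipschitz in the means, standard deviations and correlations, of which there are at most $3s+2$. Hence $\Theta_S$ has a deterministic subset of at most $n^C$ points over which the maximum is attained to within 1. This gives
$$\Lambda^*(S)\le\Lambda(S)\le\Lambda^*(S)+1+\log U_S,\qquad U_S=\sum_\theta\prod_i\frac{f_\theta(X_{i,S\cap O_i}\mid Y_i)}{f(X_{i,S\cap O_i}\mid Y_i)},\tag{8}$$
where the sum is over that subset. Each product has mean one, so $EU_S\le n^C$.

Suppose that $S$ contains $k\ge1$ inactive predictors, and let $T=S\cap\mathcal A$. The inactive predictors are independent of all other variables, and the true log-likelihood of each is at most $\hat L_j$. So $\Lambda^*(S)\le\Lambda^*(T)\le\Lambda(T)$. By (2) and (8), accepting $S$ requires
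$$1+\log U_S\ge k\{\log d+(\log n)^2\}.$$
By Markov's inequality, the probability that this holds for some such $S$ is at most
$$\sum_{k=1}^{\ell}2^sd^k\,n^C\,d^{-k}e^{-k(\log n)^2}\to0.$$

Now let $T\subsetneq S\subseteq\mathcal A$ with $|S|=\ell$. By (6)–(8),
$$\Lambda(S)-\Lambda(T)\ge n\kappa-o_P(n\kappa+\log d).$$
By (5), $n\kappa\ge(1+\eta)|S\setminus T|\log d$. There are boundedly many pairs $(S,T)$, so all $\ell$-subsets of $\mathcal A$ are accepted with probability tending to one. This proves (a).

*Step 4: parts (b) and (c).* Let $Y$ and the active predictors be standardized, with $\rho_j=\rho$ on $\mathcal A$. All the $g_j$ then equal one density $g$. Give each inactive predictor the density $g$, which C1 permits for large $n$. Let $P_0$ be the law in which all predictors are drawn from $g$, independently of each other and of $(Y,O)$. The likelihood ratio of the observed data with respect to $P_0$ is $\exp\sum_i\xi_{\mathcal A,i}$.

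Under the assumption of (b), equation (6) shows that this ratio is at most $d^{s(1-\eta/2)}$ with probability tending to one. Choose $\mathcal A$ uniformly among the $s$-subsets. Under $P_0$, a set of size at most $n$ contains $\mathcal A$ with probability at most $(n/d)^s$. The average probability of success is therefore at most
$$o(1)+d^{s(1-\eta/2)}(n/d)^s\to0.$$

For (c), consider only one active predictor $j$ and the $d-s$ inactive ones. Success requires the score of $j$ to be among the $n$ highest of these. Under $P_0$ the scores are exchangeable, so this event has probability at most $n/(d-s+1)$. The likelihood ratio for these columns is $\exp\sum_i\xi_{\{j\},i}$, which by (6) is at most $d^{1-\eta/2}$ with probability tending to one. The probability of success is thus at most $o(1)+d^{1-\eta/2}n/(d-s+1)\to0$. ∎

### Proof of Theorem 2.2

Let $p(y)=E(\omega\mid Y=y)$. The density of $Y$ given $j\in O$ is $f_o=p\varphi/q$, which is at most $1/(q\sqrt{2\pi})$. Among densities with a given upper bound, the uniform has the least variance. Hence $v\ge\pi q^2/6$. The central interval of probability $q$ has $v\sim\pi q^2/6$, and this proves the formula for $\inf I_1$.

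Let $\ell\ge2$. We have $\psi(k)=\sum_{m\ge2}(k^m-k)\rho^{2m}/m$. Counting the sequences of length $m$ that take exactly two of $k$ values gives $k^m-k\ge\binom k2(2^m-2)$. So $\psi(k)\ge\binom k2h$, with equality for $k\le2$. Also $\psi(k)\le Ch$ for $k\le s$, and $P(N_\ell\ge3)\le CE\omega^3$. Therefore
$$\binom\ell2h\,E\omega^2\le E\psi(N_\ell)\le\binom\ell2h\,E\omega^2+Ch\,E\omega^3.\tag{9}$$

We use the inequality of Hodges and Lehmann [6], see also [4]. It states that every probability density with variance $v$ has squared $L^2$ norm at least $3/(5\sqrt{5v})$, with equality for the density proportional to $\{1-y^2/(5v)\}_+$. Together with Jensen's inequality it gives
$$E\omega^2\ge Ep(Y)^2=q^2\int\frac{f_o^2}{\varphi}\ge q^2\sqrt{2\pi}\int f_o^2\ge\frac{3\sqrt{2\pi}\,q^2}{5\sqrt{5v}}.\tag{10}$$
Substituting (9) and (10) in (1),
$$I_\ell\ge\frac q2\Big\{\log(1+uv)+\frac b{\sqrt v}\Big\},\qquad b=\frac{3\sqrt{2\pi}\,(\ell-1)hq}{10\sqrt5}.$$
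The function $uv+b/\sqrt v$ is minimized at $v_*=\{b/(2u)\}^{2/3}$, where its value is
$$3uv_*=\frac3{10}\{9\pi uh^2(\ell-1)^2q^2\}^{1/3}\to0.$$
Fix $\varepsilon\in(0,1)$. If $uv\le\varepsilon$, then $\log(1+uv)\ge(1-\varepsilon)uv$. If $uv>\varepsilon$, the logarithm alone eventually exceeds $3uv_*$. Thus $\inf I_\ell\ge(1-o(1))\,3quv_*/2$, which is the stated expression.

For the reverse inequality take the mechanism (3), in which $w^2=5v_*$. Since $u\asymp\rho^2$ and $h\asymp\rho^4$, we have $w\asymp(\rho^2q)^{1/3}\to0$. The normalization $E\omega=q$ gives
$$\max\omega\asymp q/w\asymp(q/\rho)^{2/3}\to0.$$
So $\omega$ is a valid probability, and the two sides of (9) are asymptotically equal. On $[-w,w]$ the density $\varphi$ is constant up to a factor $1+o(1)$. Hence $v\sim v_*$, and (10) is an asymptotic equality. This gives $I_\ell\sim3quv_*/2$. The sample size thresholds now follow from Theorem 2.1. ∎

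### Proof of Theorem 2.3

*Preliminary bounds.* Condition C1 gives $z_j^2\ge1/K$, $\sum_j\rho_j^2\le K^2$ and $\sum_k\Gamma_{jk}^2\le K^2$. Since $1-z_jz_k\le\max(\rho_j^2,\rho_k^2)$, identity (4) yields
$$|\Gamma^Y_{jk}-\Gamma_{jk}|\le2K\max(\rho_j^2,\rho_k^2),\qquad\|\Gamma^Y-\Gamma\|_F^2\le C.\tag{11}$$

The estimators are invariant under changes of location and scale. We may therefore write $X_j=a_jY+W_j$, where $a_j=\rho_j/z_j$ and $W\sim N(0,\Gamma^Y)$ is independent of $(Y,O)$. Let $V_j$ be the centered sum of squares of the responses in the $n_j$ rows where $X_j$ is observed.

Condition on all responses and observation patterns. The least squares slope of $X_j$ on $Y$ is $N(a_j,1/V_j)$, and the residual sum of squares is $\chi^2_{n_j-2}$. The residual cross-product matrix of a pair is Wishart with $n_{jk}-2$ degrees of freedom. Moreover $\hat\rho_j=\hat a_j/(1+\hat a_j^2)^{1/2}$, where $\hat a_j$ is the slope multiplied by the standard deviation of all $n$ responses and divided by the residual standard deviation. Gaussian and chi-square tail bounds and a union bound show that, for $M$ large enough and with probability tending to one,
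$$\begin{aligned}|\hat\rho_j-\rho_j|&\le\rho/4&&\text{for all }j\text{ with }\min(n_j,V_j)\ge M\log d,\\|\hat\Gamma^Y_{jk}-\Gamma^Y_{jk}|&\le\tau/4&&\text{for all }j\ne k\text{ with }n_{jk}\ge M\log d.\end{aligned}\tag{12}$$
If the first line applies to every $j$, the ML-SIS set contains $\mathcal A$ and has at most $16K^2/\rho^2$ elements.

Suppose that for each $j$ the law of $Y$ given $j\in O$ has interquartile range at least $w$. By Chernoff's bound, with probability at least $1-2de^{-nq/32}\to1$, every predictor is observed in at least $nq/8$ rows in each outer quarter of that law. In that case
$$n_j\ge nq/4,\qquad V_j\ge nqw^2/32\qquad\text{for all }j.\tag{13}$$

*Part (a).* The density of $Y$ given $j\in O$ is at most $1/(q\sqrt{2\pi})$, so we may take $w=q$. The result follows from (12) and (13).

*Part (b).* If $E\omega^2\ge q^{5/3}$, Chernoff's bound shows that the procedure stops at step 1 with probability tending to zero. If $E\omega^2<q^{5/3}$, the Cauchy–Schwarz inequality on the interquartile interval, of length $w$, gives
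$$\frac14\le w\int f_o^2\le\frac{w\,E\omega^2}{q^2\sqrt{2\pi}}.$$
Hence $w\ge q^{1/3}/2$, and (13) gives $V_j\ge nq^{5/3}/128$. In either case, the probability of stopping at step 1 with a set that violates the conclusion tends to zero.

Suppose now that steps 2 and 3 are run and that (12) holds. Every pair with $|\Gamma^Y_{jk}-\Gamma_{jk}|\ge2\tau$ has both members in $\mathcal B$. Conversely, every member of $\mathcal B$ belongs to a pair with $|\Gamma^Y_{jk}-\Gamma_{jk}|\ge\tau/2$, so $|\mathcal B|\le C$ by (11). Step 3 adds at most $2K^2/\tau^2$ predictors for each member of $\mathcal B$. This proves the size bound.

By C5 and (11), some $k\in\mathcal B$ has $\rho_k^2\ge\delta/(2K)$. For any active $j\ne k$, identity (4) gives
$$|\Gamma^Y_{jk}-\Gamma_{jk}|+|\Gamma_{jk}|\ge|\rho_j\rho_k|\ge4\tau.$$
One of the two terms is at least $2\tau$, so $j$ is retained in step 2 or in step 3. ∎

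### Proof of Theorem 2.4

Scale each member so that $Y\sim N(0,1)$ and $\mathbf X=aY+W$, with $W\sim N(0,\Gamma^Y)$ as in the last proof. Then $\|a\|^2\le K^3$, and $\Gamma^Y$ has eigenvalues in $[1/K,K^2]$. Let $P_0$ be the law in which $\mathbf X\sim N(0,G)$ independently of $(Y,O)$. We take $G=\Gamma$ in cases (a) and (c), and $G=\Gamma^Y$ in case (b).

Given $(Y,O)$, the Kullback–Leibler divergence of one observed row from $P_0$ is
$$\tfrac12Y^2a_O^\top G_{OO}^{-1}a_O+\tfrac12\sum_\nu(\nu-1-\log\nu),$$
where $\nu$ runs over the eigenvalues of $G_{OO}^{-1/2}\Gamma^Y_{OO}G_{OO}^{-1/2}$. These are bounded away from zero, so the second term is at most $C\|(\Gamma^Y-G)_{OO}\|_F^2$. Both $\Gamma^Y$ and $G$ have unit diagonal. The divergence per row is therefore at most
$$C\sum_ja_j^2\,E(Y^2;\,j\in O)+C\sum_{j\ne k}(\Gamma^Y_{jk}-G_{jk})^2\,P(j,k\in O).\tag{14}$$

In case (a), let $\omega=q^{2/3}$ on the central interval of probability $q^{1/3}$, and $\omega=0$ elsewhere. Then $E(Y^2\omega)\le Cq^{5/3}$ and $E\omega^2=q^{5/3}$. By (11), expression (14) is at most $Cq^{5/3}$.

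In case (b), let $\omega$ be the indicator of the central interval of probability $q$. The first sum is at most $Cq^3$ and the second vanishes.

In case (c), color the predictors with $s$ colors so that each active set has one predictor of each color. Divide the central interval of probability $sq$ into $s$ intervals of probability $q$, and observe color $k$ exactly when $Y$ lies in the $k$th interval. The first sum is at most $Cq^3$. The matrix $\Gamma^Y-I$ is supported on pairs of active predictors, which are never observed together, so the second sum vanishes.

Finally, choose a member of the family uniformly at random, and let $\bar P$ be the probability of success. A set of size at most $n$ contains at most $n$ of the disjoint active sets. If the data came from $P_0$, success would thus have probability at most $n/\sqrt d$. The data processing inequality gives
$$\bar P\log(\sqrt d/n)\le Cnq^\alpha+\log2,$$
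and the result follows from C4. ∎

### Proof of Proposition 2.5

We have $F(z)=F(0)+z\tilde F(z)$, where $\tilde F$ has the law of $F$ and is independent of $F(0)$. Given $F(0)$, the values at positive points therefore have their unconditional correlations. This proves sufficiency.

Conversely, suppose that $\Gamma^Y=\Gamma$, and let $\mathcal N=\{j:\rho_j\ne0\}$. By (4), $\Gamma_{jk}=0$ for $j\in\mathcal N$ and $k\notin\mathcal N$. The predictors outside $\mathcal N$ are thus independent of $(Y,X_{\mathcal N})$, and so they are inactive.

For $j,k\in\mathcal N$, identity (4) gives $\Gamma_{jk}=\rho_j\rho_k/(1-z_jz_k)$. Since $\operatorname{Cov}\{F(z),F(z')\}=1/(1-zz')$, the standardized vector $(Y,X_{\mathcal N})$ has the law of $(F(0),(\rho_jF(z_j))_{j\in\mathcal N})$. The $z_j$ are distinct because $\Gamma$ is nonsingular.

It remains to show that $\mathcal N\subseteq\mathcal A$. Put $z_0=0$. Each $\beta_j$ with $j\in\mathcal N$ is a nonzero multiple of a cofactor of the matrix $[1/(1-z_jz_k)]_{j,k\in\mathcal N\cup\{0\}}$. Cauchy's identity
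$$\det\Big[\frac1{1-x_jy_k}\Big]=\frac{\prod_{j<k}(x_j-x_k)(y_j-y_k)}{\prod_{j,k}(1-x_jy_k)}$$
shows that no cofactor vanishes. ∎
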